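# Stochastic Lot-Sizing with Costly Disposal of On-Hand Stock: An Approximation Threshold at Lead Time Two

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study single-item stochastic lot-sizing with independent demands, backlogging, time-varying costs, and the option to dispose of on-hand stock. Halman, Orlin, and Simchi-Levi (2012) gave fully polynomial time approximation schemes (FPTASs) for this model under assumptions on the disposal costs. We determine the lead times for which a constant-factor guarantee survives without those assumptions.

For every fixed lead time $L\ge2$ and every $\eta\in(0,1)$, the problem is NP-hard to approximate within $2^{N^{1-\eta}}$, where $N$ is the binary input size. This holds even if ordering is free, all other costs are linear, and the demand distributions are explicit. The hard instances use exponentially large costs and exponentially small probabilities. For $L=1$ we give a $(2+\epsilon)$-approximation algorithm for arbitrary monotone costs and demand distributions given by oracles, and we show that this general problem has no FPTAS unless P = NP.

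*Subject classifications:* stochastic inventory control; lead times; hardness of approximation; approximation algorithms.

## 1. Introduction

A firm that orders ahead of demand sometimes ends up with stock it must get rid of. Ordering and disposal are not symmetric. An order takes effect after a lead time, whereas disposal takes effect at once and applies only to goods that have already arrived. This paper shows that the asymmetry can destroy approximability, even when every cost is linear.

### 1.1. Single-Item Stochastic Lot-Sizing Problem (SLS)

We use the model of Halman, Orlin, and Simchi-Levi (2012), henceforth HOS, with the action spaces of their §6. There are $T$ periods and a lead time $L$. The demands $D_1,\dots,D_T$ are independent nonnegative integers, and $D^*$ is a given upper bound on their sum. The initial inventory is $I_1$, and no orders are outstanding at the start.

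In period $t$ the firm places an order $x_t\in\{0,\dots,D^*\}$, receives $x_{t-L}$, observes $D_t$, and disposes of an integer quantity $y_t$. The constraint and the dynamics are

$$0\le y_t\le (I_t+x_{t-L}-D_t)^+,\qquad I_{t+1}=I_t+x_{t-L}-D_t-y_t. \tag{1}$$

The cost of the period is

$$c_t(x_t)+d_t(y_t)+h_t(I_{t+1}^+)+b_t(I_{t+1}^-).$$

The procurement, disposal, holding, and backlogging functions $c_t,d_t,h_t,b_t$ are nondecreasing and vanish at zero. Policies are deterministic, and $z^*$ denotes the minimum expected total cost.

Numbers are written in binary. In the oracle model, the cost functions and the cumulative distribution functions (CDFs) are accessed by queries that return rationals of polynomial size.

### 1.2. Our Results

HOS obtain an FPTAS when disposal is free (their Theorem 7). For costly disposal, their Theorem 8 gives an FPTAS under three assumptions:

- the holding, backlogging, and disposal costs are linear;
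- the cost of disposing of the expected demand is within a constant factor of the cost of any solution (*bounded disposal cost*);
- it never pays to dispose of a unit before it is available (*no backward disposal*).

Their §7.2 passes to positive lead times through the inventory position. Their abstract announces an FPTAS for linear holding, backlogging, and disposal costs with a positive lead time, and does not mention the last two assumptions.

We prove three results.

1. **Lead time at least two (Theorem 1).** Approximation within $2^{N^{1-\eta}}$ is NP-hard, with free ordering and linear time-varying costs. It is NP-hard even to find the first order of a policy with this guarantee.
2. **Lead time one, lower bound (Theorem 2).** With nonlinear costs there is no FPTAS unless P = NP.
3. **Lead time one, upper bound (Theorem 3).** The full oracle model of §1.1 has a $(2+\epsilon)$-approximation algorithm. None of the three assumptions is needed.

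The instances of Theorem 1 violate the last two assumptions, so they do not contradict Theorem 8 of HOS. They show that, unless P = NP, the statement in that paper's abstract fails without further hypotheses, even if the FPTAS is weakened to a factor of $2^{N^{1-\eta}}$. Theorem 3 shows that two is the smallest positive lead time at which this happens.

Theorem 1 relies on the on-hand restriction in (1). We make no claim about the variant in which the firm may dispose of units it does not have.

### 1.3. Relevance to Existing Literature

Exact lot-sizing is NP-hard with deterministic demand and capacities (Florian et al. 1980). It is #P-hard with stochastic demand and linear costs (Halman et al. 2009). Both of these problems admit FPTASs, within the framework for univariate dynamic programs of Halman et al. (2014).

Without disposal, long lead times are compatible with constant guarantees. Levi et al. (2007) give a 2-approximation for linear costs. Levi and Shi (2013) give a 3-approximation with setup costs and lead times. Levi et al. (2008) give a 2-approximation for lost sales with lead times.

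On the negative side, HOS prove oracle lower bounds for newsvendor *profit*, where revenue and cost can cancel. Halman and Nannicini (2018) rule out approximation schemes for two-dimensional continuous convex dynamic programs whose costs are given by value oracles. Theorem 1 uses neither cancellation nor oracles. It concerns a sum of nonnegative linear costs, for one item and one supplier.

### 1.4. Technique Used

With lead time two, cumulative deliveries in odd and in even periods can act as two separate registers. Rare demand outcomes force the registers to record a subset sum $Z$, one as $Z$ and the other as $-Z$. Disposal of on-hand stock then takes the maximum of the two registers, which tests whether $Z$ equals a target. Using rare events with large penalties to enforce constraints is a familiar device. The new point is that the *rarity of the history* determines how much the firm can safely order, and this lets the two registers move in opposite directions.

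With lead time one the state is a scalar. We show that a step of the dynamic program departs from unimodality by no more than the amount it adds to the minimum value. The errors therefore sum to at most $z^*$ over the whole horizon.

The argument uses cumulative coordinates, as in Zipkin (2008), and closure under coordinatewise maximum, as in Jeavons and Cooper (1995). It is implemented with the $K$-approximation sets of Halman et al. (2009), which HOS also apply to CDFs.

### 1.5. Organization of the Paper

Section 2 proves the two hardness results. Section 3 develops the approximation tools, and §4 gives the algorithm for lead time one. Section 5 lists open problems.

## 2. Hardness Results

Both reductions start from SUBSET SUM. We are given integers $a_1>\dots>a_n>0$ with sum $A$ and a target $1\le R\le A$, and must decide whether some subset sums to $R$. This is NP-complete (Karp 1972; the reduction from exact cover produces distinct numbers).

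HOS require the system to end empty, after $L+1$ periods without demand. To meet this convention, append such periods to the instances below, with no costs other than the terminal penalty. The optimal value does not change.

**Theorem 1.** *Fix $L\ge2$ and $\eta\in(0,1)$. Consider instances of SLS with lead time $L$, zero procurement costs, linear time-varying holding, backlogging, and disposal costs, and explicitly listed demand distributions. Let $N$ be the binary input size. Each of the following tasks is NP-hard:*

1. *computing a number between $z^*$ and $2^{N^{1-\eta}}z^*$;*
2. *computing the first order of some policy whose expected cost is at most $2^{N^{1-\eta}}z^*$.*

We treat $L=2$ first and pass to larger lead times in §2.4.

### 2.1. The Instance

Put $a_0=A+1$ and $a_{n+1}=0$. Let $g_j=2(a_{j-1}-a_j)\ge2$ for $1\le j\le n+1$, so that

$$\sum_{j>i}g_j=2a_i\qquad(0\le i\le n). \tag{2}$$

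Set

$$\Gamma=2na_0,\quad M=20\Gamma,\quad \Delta=2\Gamma+R-1,\quad m=2n+3,\quad T=m+3,\quad I_1=0.$$

Let $w_t=(2n+1)t$. Let $\Lambda\ge2(n+2)$ be a perfect square, to be chosen in §2.4.

**Demands.** The *nominal* demands are

$$\bar D_1=\Gamma,\qquad \bar D_2=\Gamma+2R,\qquad \bar D_t=M\ \ (3\le t\le m+2),\qquad \bar D_{m+3}=\Delta.$$

Write $\bar U_t=\bar D_1+\dots+\bar D_t$. Nominal outcomes have *weight* zero. The other outcomes are as follows.

| Outcome | Period | Demand | Weight |
|---|---|---|---|
| collapse | $t\le m$ | $0$ | $w_t$ |
| surge | $2j+1$, $1\le j\le n$ | $M+a_j$ | $1$ |
| dip of depth $k$, $1\le k\le n$ | $2j+1$, $1\le j\le n+1$ | $M-kg_j$ | $k$ |

The outcomes of a period are distinct. A dip of depth zero means the nominal outcome. An outcome of weight $w\ge1$ has probability $\Lambda^{-w}$, and the nominal outcome has the remaining probability, which is at least $1/2$.

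The weight $W$ of a demand history is the sum of the weights of its outcomes. Its probability lies between $2^{-T}\Lambda^{-W}$ and $\Lambda^{-W}$.

**Costs.** Each nonzero unit cost has the form $\Lambda^\pi$, with the following *exponent* $\pi$. All other costs are zero.

| Cost | Period $t$ | Exponent |
|---|---|---|
| disposal | $t\le m$ | $w_t$ |
| disposal | $m+1$ | $w_m$ |
| disposal | $m+2,\ m+3$ | $w_{m+1}$ |
| holding | $3$ | $w_1+n+\tfrac12$ |
| holding | even, $4\le t\le m+1$ | $w_{t-2}+n+1$ |
| holding | odd, $5\le t\le m$ | $w_{t-1}$ |
| holding | $m+3$ | $w_{m+1}$ |
| backlogging | $m+2$ | $n+1$ |

A *charge* occurs when a policy disposes of, holds, or backlogs a positive quantity at unit cost $\Lambda^\pi$. Its *excess* is $\pi-W$, where $W$ is the weight of the history through that period. A charge with excess $\xi$ contributes at least $2^{-T}\Lambda^\xi$ to the expected cost, and at most $\Lambda^\xi$ per unit.

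**Cumulative notation.** Let $s_t$ be the total quantity delivered through period $t$. Let $u_t$ be the total demand plus total disposal through period $t$. The inventory at the end of period $t$ is $s_t-u_t$.

We have $s_1=s_2=0$, and $s_{t+2}$ is fixed before $D_t$ is observed. By (1),

$$u_{t-1}+D_t\le u_t\le\max\{u_{t-1}+D_t,\ s_t\}. \tag{3}$$

**Targets.** For $\beta\in\{0,1\}^n$ put $W_j=\beta_1+\dots+\beta_j$, with $W_0=0$, and $Z=\sum_j\beta_ja_j$. Define $\ell_1=\Gamma$, $\ell_2=\Gamma+2R$, and, for $1\le j\le n+1$,

$$\ell_{2j+1}=\ell_{2j-1}+ng_j,\qquad \ell_{2j+2}=\ell_{2j}+(n-W_{j-1})g_j. \tag{4}$$

The *target* for period $t\le m+1$ is $\sigma_t=\bar U_t-\ell_t$. Thus $\sigma_1=0$ and $\sigma_2=\Gamma$, and $\sigma_3=\bar D_2+M-ng_1$ does not depend on $\beta$.

Since $n\sum_jg_j=\Gamma$ and $2R<\Gamma$, we have $\Gamma\le\ell_t\le3\Gamma$. By (2), $\sum_jW_{j-1}g_j=2Z$. Hence $\ell_m=2\Gamma$ and $\ell_{m+1}=2\Gamma+2R-2Z$, which gives

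$$Z+\ell_m-\Delta=1+(Z-R),\qquad Z+\ell_{m+1}-\Delta=1-(Z-R). \tag{5}$$

The minimum of these two numbers is positive exactly when $Z=R$.

### 2.2. Lower Bounds on the Cost

**Lemma 1.** *(i) Every policy with $x_1>\sigma_3$ costs at least $2^{-T}\Lambda^{1/2}$. (ii) If some subset sums to $R$, then every policy with $x_1\le\sigma_3$ costs at least $2^{-T}\Lambda$.*

**Proof.** (i) Take a collapse in period 1, nominal demand in period 2, and a dip of depth $n$ in period 3. This history has weight $w_1+n$. After the demand of period 3, the stock is $x_1-\sigma_3\ge1$. Holding it or disposing of it causes a charge with excess at least $1/2$.

(ii) Choose $\beta$ with $Z=R$, and suppose the policy has no charge with excess at least 1. The *main history* has a surge in period $2j+1$ whenever $\beta_j=1$, and is nominal otherwise. Its weight is at most $n<w_1$, so nothing is disposed of along it. Along this history,

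$$u_{t-1}\le\sigma_t\qquad(2\le t\le m). \tag{6}$$

For $t=2$ both sides equal $\Gamma$. For $t\ge3$ we have $u_{t-1}\le\bar U_{t-1}+A$ and $\sigma_t\ge\bar U_{t-1}+M-3\Gamma$.

We claim that $s_t\le\sigma_t$ along the main history for all $t\le m+1$. This holds for $t\le3$. Suppose it holds for some $t$ with $2\le t\le m-1$. Follow the main history through period $t-1$, and then take a collapse in period $t$. Of the periods $t+1$ and $t+2$, give the even one its nominal demand. Give the odd one, say $2j+1$, a dip of depth

$$k=n\ \text{ if $t$ is odd},\qquad k=n-W_{j-1}\ \text{ if $t$ is even}.$$

Deliveries through period $t+2$ are the same as on the main history. By (3) and (6), $u_t\le\sigma_t$ on the new history.

The weight of the new history is at most $w_t+2n$ if $t$ is odd, and exactly $w_t+n$ if $t$ is even. In both cases it is at least 1 below the disposal exponents of periods $t+1,t+2$ and the holding exponent of period $t+2$. So nothing is disposed of in those two periods, and nothing is held in period $t+2$. By (4),

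$$s_{t+2}\le u_{t+2}\le\sigma_t+\bar D_{t+1}+\bar D_{t+2}-kg_j=\sigma_{t+2}.$$

This proves the claim.

The main history has no backlog in period $m+2$, because the backlogging exponent is $n+1$. Hence $s_{m+2}\ge\bar U_{m+2}+Z$.

Now follow the main history through period $m-1$ and take a collapse in period $m$. Deliveries through period $m+2$ are unchanged. Applying (3) twice, with (6) and the claim, gives

$$u_{m+1}\le\max\{\sigma_m+M,\ \sigma_{m+1}\}=\bar U_{m+1}-\min\{\ell_m,\ell_{m+1}\}.$$

The weight of this history is at most $w_m+n\le w_{m+1}-1$, so nothing is disposed of in the last two periods. By (5), the final inventory is at least

$$Z+\min\{\ell_m,\ell_{m+1}\}-\Delta=1.$$

Holding it is a charge with excess at least 1, a contradiction. ∎

### 2.3. Upper Bounds on the Cost

Let $C=2MT^2(n+3)^T$.

**Lemma 2.** *We always have $z^*\le C\Lambda^{1/2}$. If no subset sums to $R$, then $z^*\le C$.*

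**Proof.** Take $e=1$ for the first statement and $e=0$ for the second. We construct a policy whose charges all have excess at most $e/2$.

Let $\beta_j$ indicate a surge in period $2j+1$. Until it observes a collapse, the policy orders so that

$$s_t=\begin{cases}\sigma_t+e,&t\text{ odd},\ 3\le t\le m,\\ \sigma_t,&t\text{ even},\ 4\le t\le m+1,\\ \bar U_{m+2}+Z,&t\in\{m+2,m+3\}.\end{cases}$$

Each value depends only on demands observed before period $t-2$. After observing a collapse, the policy places no further orders. It disposes of all stock whenever the current weight is at least the disposal exponent, and otherwise disposes of nothing.

For odd $t\ge3$ we have $\ell_t-e\ge\Gamma$. Together with $\Gamma\le\ell_t\le3\Gamma$, this shows that every order lies between $0$ and $M+4\Gamma=24\Gamma$. In periods $3,\dots,m+2$, every demand other than a collapse is at least $M-\Gamma=19\Gamma$. A period with a collapse ends with nonpositive inventory. We use the following fact.

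> (∗) If the first collapse occurs in period $\tau\le t-3$, and $t\le m+2$, then period $t$ ends with nonpositive inventory.

To prove (∗), let $\tau'\le t$ be the latest collapse. We may assume $\tau'<t$. Deliveries occur only in periods $3,\dots,\tau+2$. So there are deliveries in $r\le2$ of the periods $\tau'+1,\dots,t$, and none in period $t$. The inventory at the end of period $t$ is therefore at most $24r\Gamma-19(r+1)\Gamma<0$.

We now examine every possible charge with positive excess.

*Disposal.* There are none, by the definition of the policy.

*Backlogging in period $m+2$.* Positive excess means weight at most $n$. Then there has been no collapse and no disposal, so $u_{m+2}\le\bar U_{m+2}+Z=s_{m+2}$. There is no backlog.

*Holding in period $t$, $3\le t\le m+1$.* The exponent is at most $w_{t-1}$, so positive excess rules out a collapse in period $t-1$ or $t$. By (∗), two cases remain.

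- There has been no collapse. Dips remove at most $n\sum_jg_j=\Gamma$ units of demand, so $u_t\ge\bar U_t-\Gamma\ge s_t$.
- The only collapse is in period $t-2$. If $t\ge5$, then $u_{t-2}\ge s_{t-2}$. If $t\in\{3,4\}$, then $u_{t-2}=\sigma_{t-2}$. Let $2j+1$ be the odd one of $t-1,t$, and let $k$ be the depth of its dip, with $k=0$ if there is none. Then
 $$s_t-u_t\le kg_j-(\ell_t-\ell_{t-2})+e\cdot\mathbf 1_{\{t=3\}}.$$
 For odd $t$ we have $k\le n$. For even $t$, positive excess implies $W_{j-1}+w_{t-2}+k\le w_{t-2}+n$, so $k\le n-W_{j-1}$. By (4), the inventory can be positive only when $t=3$, $e=1$, and $k=n$. In that case the excess is $1/2$.

*Holding in period $m+3$.* Nothing is delivered in this period. There are three cases.

- There has been no collapse. The inventory at the end of period $m+2$ is at most $\Gamma\le\Delta$, so nothing remains.
- The first collapse precedes period $m$. Apply (∗) with $t=m+2$.
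- The first collapse is in period $m$. All stock is disposed of in periods $m$ and $m+1$, so $u_{m+1}\ge\max\{\sigma_m+e+M,\ \sigma_{m+1}\}$. By (5), the final inventory is at most
 $$\min\{1-e+(Z-R),\ 1-(Z-R)\}.$$
 This is nonpositive if $Z\ne R$ or $e=1$.

All charges thus have excess at most $e/2$. There are at most $T(n+3)^T$ pairs of a period and a history through that period. Each pair involves at most $2MT$ charged units. The expected cost is therefore at most $C\Lambda^{e/2}$. ∎

### 2.4. Proof of Theorem 1

Let $\rho=2^q$ for an integer $q\ge1$, and choose $\Lambda^{1/2}=2^{T+1}\rho C$. Lemmas 1 and 2 give the following.

- If no subset sums to $R$, then $z^*\le C$. Every policy with $x_1>\sigma_3$ costs more than $\rho C\ge\rho z^*$.
- If some subset sums to $R$, then $\rho C<z^*\le C\Lambda^{1/2}$. Every policy with $x_1\le\sigma_3$ costs more than $\rho C\Lambda^{1/2}\ge\rho z^*$.

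Hence a $\rho$-approximation of $z^*$ decides SUBSET SUM. So does the first order of any $\rho$-approximate policy.

For $L>2$, insert $L-2$ idle periods after every even period except the last. An idle period has no demand, no procurement, holding, or backlogging cost, and disposal exponent $w_{m+1}$. Original period $t+2$ now comes exactly $L$ periods after original period $t$.

Keep the original indices. We still have $s_1=s_2=0$ and $s_3=x_1$, and $s_{t+2}$ is still fixed before $D_t$ is observed. Every history used in Lemma 1 has weight at most $w_{m+1}-1$, so disposal in an idle period is a charge with excess at least 1. Lemma 1 therefore remains valid. The policy of Lemma 2 does nothing in idle periods. Both lemmas hold with the same constants.

Finally, each number in the instance has $O(n^2\log\Lambda)$ bits. So $N\le Pq$, where $P$ is polynomial in the size of the SUBSET SUM instance and independent of $q$. Take $q=P^{\lceil1/\eta\rceil}$. The reduction runs in polynomial time, and $N^{1-\eta}\le q^{(1+\eta)(1-\eta)}\le q$. Thus $2^{N^{1-\eta}}\le\rho$. ∎

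### 2.5. Lead Time One

**Theorem 2.** *Unless P = NP, there is no FPTAS for the optimal value of SLS with $L=1$. This holds even if every demand takes two values and all costs are explicit step functions.*

**Proof.** Put

$$G=A+1,\quad M=(n+2)G,\quad p=\frac1{4n},\quad V=n\Big(1+\frac{2(1-p)}p\Big),\quad \Lambda=\frac{V+1}{p^{n+1}}.$$

Let $T=n+1$ and $I_1=0$. Each demand is zero with probability $p$ and *high* otherwise. The high value is $G$ in period 1 and $M+G+a_t$ in period $t+1$. For $1\le t\le n$, set

$$c_t(x)=\begin{cases}0,&x\le M,\\1,&M<x\le M+a_t,\\\Lambda,&x>M+a_t,\end{cases}\qquad
b_{t+1}(v)=\frac1{p(1-p)}\cdot\begin{cases}0,&v\le G,\\1,&G<v\le G+a_t,\\2,&v>G+a_t.\end{cases}$$

Holding any positive quantity costs $\Lambda$ in every period. In period $n+1$ we add two *surcharges* of 1. One applies if the backlog exceeds $(n+1)G+A-R$. The other applies if the disposal exceeds $M-nG-A+a_n+R$. All remaining costs are zero.

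A policy that ever pays $\Lambda$ costs at least $V+1$, so consider one that does not. No period ends with stock, and each high demand raises the backlog by at least $G$.

Condition on the history before period $t\le n$, which determines $x_t$. With probability $p(1-p)$, $D_t$ is zero and $D_{t+1}$ is high. The backlog in period $t+1$ is then at least $M+G+a_t-x_t$. With probability $(1-p)^2$ both demands are high, and the backlog is at least $2G>G+a_t$. Hence, ignoring surcharges, the conditional expectation of $c_t+b_{t+1}$ is

- at least $V/n$ if $x_t\in\{M,M+a_t\}$;
- at least $V/n+1$ otherwise.

Consider the history whose first $n$ demands are high. Suppose all its orders satisfy $x_t\in\{M,M+a_t\}$, and put $Z=\sum_{t\le n}(x_t-M)$. A high last demand leaves backlog $(n+1)G+A-Z$. A zero last demand leaves $M-nG-A+a_n+Z$ units to dispose of. One of the surcharges is triggered unless $Z=R$. So if no subset sums to $R$, then

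$$z^*\ge V+p(1-p)^n\ge V+3p/4.$$

If some subset sums to $R$, order $M+a_t$ for its members and $M$ otherwise, regardless of demand, and dispose of all stock. The backlog never exceeds $M$, so a period with zero demand ends with zero inventory. The bounds $V/n$ are then attained. A surcharge arises only if the last demand and some earlier demand are both zero. Thus

$$z^*\le V+np^2=V+p/4.$$

Since $V=O(n^2)$, a relative error of order $n^{-3}$ separates the two cases. ∎

## 3. $K$-Approximation Sets and Nearly Unimodal Functions

Let $K>1$, and let $f$ be nonnegative and monotone on an integer interval. A *$K$-approximation set* of $f$ contains both endpoints of the interval. For any two of its consecutive elements that are not adjacent integers, the values of $f$ differ by a factor of at most $K$.

If the positive values of $f$ lie in $[2^{-B},2^B]$, binary search finds such a set of size $O(1+B/\log K)$. The set defines a monotone step function between $f$ and $Kf$ (Halman et al. 2009; see Lemma 1 and Definition 1 of HOS).

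Call $f$ *unimodal* if $f(v)\le\max\{f(v_1),f(v_2)\}$ whenever $v_1\le v\le v_2$. The functions $c_t$, $d_t$, and $H_t(v)=h_t(v^+)+b_t(v^-)$ are nonnegative and unimodal.

For $L=1$ the state is $J=I_t+x_{t-1}$. Dropping the period index, the Bellman operator $\mathcal B$ is given by

$$\varphi(v,x)=\min_{0\le y\le v^+}\{d(y)+H(v-y)+f(v-y+x)\},$$

$$(\mathcal Bf)(J)=\min_{0\le x\le D^*}\{c(x)+E\,\varphi(J-D,x)\}.$$

### 3.1. A Three-Point Inequality

**Proposition 1.** *Let $f$ be nonnegative and unimodal. For $v_1\le v\le v_2$ and every $x$,*

$$\varphi(v,x)\le\varphi(v_1,x)+\varphi(v_2,x),\qquad (\mathcal Bf)(v)\le(\mathcal Bf)(v_1)+(\mathcal Bf)(v_2).$$

**Proof.** For $i=1,2$, take an order $x_i$ and a disposal $0\le y_i\le v_i^+$. Put $\delta=v_2-v$ and

$$x=\max\{x_1-(v-v_1),\ x_2\},\qquad y=\max\{y_1,\ y_2-\delta\}.$$

Then $0\le y\le v^+$. The vector $(0,\,v,\,v+x,\,y)$ is the coordinatewise maximum of

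$$(0,\ v_1,\ v_1+x_1,\ y_1)\quad\text{and}\quad(0,\ v_2,\ v_2+x_2,\ y_2)-\delta(1,1,1,1).$$

For any reals, $\max\{\alpha_1,\alpha_2\}-\max\{\gamma_1,\gamma_2\}$ lies between $\alpha_1-\gamma_1$ and $\alpha_2-\gamma_2$. Each of $x$, $y$, $v-y$, and $v-y+x$ is a difference of two coordinates. So each lies between its counterparts for $i=1$ and $i=2$. By unimodality and nonnegativity, each of the four cost terms is at most the sum of its two counterparts.

Taking $x_1=x_2$ proves the first inequality. For the second, let $x_1,x_2$ be optimal orders, and apply the construction to $v_1-D\le v-D\le v_2-D$ for each value of $D$. The resulting order $x$ is feasible and does not depend on $D$. Taking expectations completes the proof. ∎

**Corollary 1.** *Let $f$ be nonnegative and unimodal, and suppose $F=\mathcal Bf$ takes finitely many values. Put*

$$\mu=\min F,\qquad \widehat F(J)=\max\Big\{\min_{J'\le J}F(J'),\ \min_{J'\ge J}F(J')\Big\}.$$

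*Then $\widehat F$ is unimodal, and $\mu\le\widehat F\le F\le\widehat F+\mu$.*

**Proof.** The maximum of a nonincreasing and a nondecreasing function is unimodal. The first two inequalities are immediate. For the last, let $J^*$ minimize $F$, and suppose by symmetry that $J\le J^*$. Proposition 1 gives $F(J)\le\min_{J'\le J}F(J')+F(J^*)$. ∎

### 3.2. Computing One Step

**Proposition 2.** *Let $c,d,H,f$ be nonnegative unimodal step functions with at most $r$ steps each, and let the CDF of $D$ be given by an oracle. In time polynomial in $r$, the encoding lengths, and $1/(K-1)$, one can construct an explicit distribution $\widetilde D$ such that*

$$K^{-1}E\,\varphi(J-D,x)\le E\,\varphi(J-\widetilde D,x)\le K\,E\,\varphi(J-D,x)\quad\text{for all }J,x. \tag{7}$$

*Let $\widetilde{\mathcal B}$ be the Bellman operator for $\widetilde D$. Within the same time bound one can compute the step function $\widetilde{\mathcal B}f$, as well as a minimizing order or disposal at any given state.*

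**Proof.** Fix one step of each of $d$, $H$, and $f$. A feasible disposal $y$ realizes these three steps exactly when four intervals intersect. The first interval is fixed, the second is translated by $v$, the third is translated by $v+x$, and the fourth is $[0,v^+]$.

Intervals intersect exactly when every left endpoint is at most every right endpoint. Once the sign of $v$ is fixed, each nontrivial comparison sets one of $v$, $x$, $v+x$ against a signed sum of at most two breakpoints. So $\varphi(v,x)$ is determined by the positions of $v$, $x$, and $v+x$ among $O(r^2)$ thresholds. In particular, $\varphi(\cdot,x)$ has at most $\nu=O(r^2)$ jumps. Scanning the triples of steps finds a minimizing $y$.

Let $\Psi$ be the CDF of $D$, and put $\alpha=(1-1/K)/\nu$. Let $S$ be the union of $(1+\alpha)$-approximation sets of $\Psi$ and $1-\Psi$ on $[0,D^*]$. Define $\widetilde D$ by rounding $D$ up to $S$. Its CDF $\widetilde\Psi$ agrees with $\Psi$ on $S$. Between consecutive points of $S$, both $\Psi$ and $1-\Psi$ vary by a factor of at most $1+\alpha$. Hence

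$$|\widetilde\Psi(k)-\Psi(k)|\le\alpha\min\{\Psi(k),1-\Psi(k)\}\quad\text{for all }k.$$

Fix $J$ and $x$, and write $\gamma(k)=\varphi(J-k,x)$. If $0<\Psi(k)<1$, Proposition 1 gives

$$\max\{\gamma(k),\gamma(k+1)\}\le E[\gamma(D)\mid D\le k]+E[\gamma(D)\mid D>k]\le\frac{E\gamma(D)}{\min\{\Psi(k),1-\Psi(k)\}}.$$

Summation by parts now yields

$$|E\gamma(\widetilde D)-E\gamma(D)|\le\sum_k|\gamma(k+1)-\gamma(k)|\,|\widetilde\Psi(k)-\Psi(k)|\le\alpha\nu\,E\gamma(D).$$

This implies (7).

Finally, $c(x)+E\,\varphi(J-\widetilde D,x)$ is determined by the positions of $J$, $x$, and $J+x$ among $O(r^2|S|)$ thresholds. These thresholds divide the feasible integer pairs $(J,x)$ into polynomially many cells. Each cell is described by one interval for each of $J$, $x$, and $J+x$, so its projection on $J$ is an interval. Taking the least value among the cells whose projection contains $J$ gives $\widetilde{\mathcal B}f$ and a minimizing order. ∎

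## 4. A $(2+\epsilon)$-Approximation for Lead Time One

**Theorem 3.** *Consider SLS with $L=1$, arbitrary nondecreasing cost oracles that vanish at zero, and CDF oracles. For every $\epsilon\in(0,1]$, a deterministic algorithm computes a policy and a number $V$ such that*

$$z^*\le\text{expected cost of the policy}\le V\le(2+\epsilon)z^*.$$

*The running time, and the time to evaluate each decision of the policy, are polynomial in the input size and $1/\epsilon$.*

**Proof.** Let the numerators and denominators of all oracle values be at most $2^B$. A positive cost is at least $2^{-B}$, and a positive point mass is at least $2^{-2B}$. So the expected cost of a policy is either zero or at least $\omega=2^{-(2T+1)B}$. Set

$$K=1+\frac{\epsilon}{32T},\qquad\theta=\frac{\epsilon\omega}{4T}.$$

All reachable inventories and disposals have absolute value at most $|I_1|+(T+1)D^*$. On this range, replace every cost function by a monotone step function between it and $K$ times it. Extend the new functions by constants outside the range.

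Let $\mathcal B_t$ and $z_t$ be the Bellman operators and value functions of this rounded instance, with $z_{T+1}=0$. Then $z_1(I_1)\le Kz^*$, and no policy costs more in the original instance than in the rounded one.

*The algorithm.* Set $Q_{T+1}=0$. For $t=T,\dots,1$:

1. Compute $F_t=\widetilde{\mathcal B}_tQ_{t+1}$ by Proposition 2.
2. Compute $\mu_t=\min F_t$ and the function $\widehat F_t$ of Corollary 1.
3. Obtain $Q_t$ by rounding $\widehat F_t-\mu_t$ down to the grid $\{0,\theta,\theta K,\theta K^2,\dots\}$.

Each $Q_t$ is nonnegative and unimodal. Choosing $x=y=0$ shows that $\max Q_t\le\max H_t+\max Q_{t+1}$. So $Q_t$ takes polynomially many grid values, and by unimodality it has polynomially many steps. This bound does not depend on the number of steps of $Q_{t+1}$. The algorithm therefore runs in polynomial time.

Corollary 1, applied to $\widetilde{\mathcal B}_t$, gives

$$Q_t+\mu_t\le F_t\le KQ_t+2\mu_t+\theta. \tag{8}$$

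Write $m_t=\mu_t+\dots+\mu_T$, with $m_{T+1}=0$.

*A lower bound on the optimum.* We claim that

$$Q_t+m_t\le K^{T-t+1}z_t. \tag{9}$$

The claim holds for $t=T+1$. The operator $\mathcal B_t$ is monotone and commutes with the addition of constants. It also satisfies $\mathcal B_t(\kappa f)\le\kappa\mathcal B_tf$ for $\kappa\ge1$. By (7), (8), and induction,

$$Q_t+m_t\le K\mathcal B_tQ_{t+1}+m_{t+1}\le K\mathcal B_t(Q_{t+1}+m_{t+1})\le K^{T-t+1}z_t.$$

*The policy.* In state $J$ of period $t$, place an order that attains $F_t(J)$. After observing the true demand, choose a disposal that attains the minimum in $\varphi$ with $f=Q_{t+1}$.

By (7) and (8), the expectation of the period cost plus $Q_{t+1}$ at the next state is at most

$$KF_t(J)\le K^2\big(Q_t(J)+2\mu_t+\theta\big).$$

By backward induction, the cost of the policy from period $t$ onward is at most

$$K^{2(T-t+1)}\big(Q_t(J)+2m_t+(T-t+1)\theta\big).$$

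Let $V$ be this bound at $t=1$ and $J=I_1$. Using (9) and $K^{4T}\le1+\epsilon/4$, we obtain

$$V\le2K^{3T+1}z^*+K^{2T}T\theta\le(2+\epsilon/2)z^*+\epsilon\omega/2.$$

If $z^*>0$, then $z^*\ge\omega$, and so $V\le(2+\epsilon)z^*$. If $z^*=0$, then $V<\omega$. Whenever $V<\omega$, the policy has cost zero, and we report zero in place of $V$. ∎

## 5. Conclusion and Future Research

For SLS with disposal of on-hand stock and general monotone costs, a constant-factor guarantee is available at lead time one. Unless P = NP, none is available at any larger lead time, even with linear costs and free ordering.

Three questions remain open here. First, Theorems 2 and 3 leave room for a polynomial time approximation scheme at lead time one. Second, Theorem 2 uses nonlinear costs, so an FPTAS may exist at lead time one when the holding, backlogging, and disposal costs are linear. Third, Theorem 1 uses widely varying costs and very rare demands, and it does not settle the case of stationary data.
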